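# Exact worst-case welfare guarantees for truthful carpool pricing with schedule displacement

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the carpool matching (CaMa) problem of Li, Nie and Liu, in which each driver takes at most one rider and participants privately value schedule displacement. Their single-side reward (SSR) policy is efficient, individually rational and deficit-free, but it is truthful only if nobody underreports. We remove this assumption without giving up welfare or profit. We then determine the largest share of optimal welfare that a dominant-strategy truthful, individually rational policy can guarantee when its expected deficit may be a fraction $\sigma\in[0,1]$ of optimal welfare. The analysis allows randomization and covers every family of continuous, single-dipped schedule costs that is closed under scaling. Call a family *single-sided* if it is always optimal for one partner to arrive on time, as it is with linear or concave costs. For a single-sided family the share is $1$ when desired arrival times are public and exactly $(1+\sigma)/2$ when they are private. For every other family it is exactly $\sigma$. Without subsidy, one private arrival time suffices to cap the share at one half, and at zero for deterministic policies.

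**Keywords:** carpool matching; schedule displacement; anchored reward pricing; truthful reporting; budget balance

## 1 Introduction

Carpooling fills empty seats, but two travelers who share a car can rarely both keep their schedules. A platform must decide who rides with whom, who adjusts, and how the adjustment is compensated. Since only the traveler knows what an adjustment costs her, this is an auction problem. The platform would like its policy to be individually rational (IR), incentive compatible (IC), allocatively efficient (AE) and weakly budget balanced (WBB). In general two-sided markets these goals conflict [Myerson and Satterthwaite, 1983].

Li et al. [2020] come close to reconciling them in the CaMa problem. They show that the Vickrey-Clarke-Groves (VCG) policy is IR, IC and AE but may run a deficit. Their main result (Propositions 4–6) is that the SSR policy is IR, AE and WBB, and also IC if participants never underreport. Besides this overpricing assumption, the result requires linear schedule costs and truthfully reported arrival times.

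We determine what each of the three restrictions is worth. The first can be dropped at no cost. An *anchored reward* (AR) policy has all four properties in the original model, and it earns the highest profit of any IC, IR and AE policy. The other two restrictions are settled by Table 1, which summarizes Theorem 1.

**Table 1:** Best worst-case share of optimal welfare for IC and IR policies, with one rider per car and an expected deficit of at most $\sigma\in[0,1]$ times optimal welfare. Cost families satisfy Assumption 1.

| Cost family | Public arrival times | Private arrival times |
|---|---|---|
| Single-sided (e.g., linear, asymmetric linear, concave) | $1$ | $(1+\sigma)/2$ |
| Any other (e.g., quadratic) | $\sigma$ | $\sigma$ |

Each entry is attained by an explicit policy that uses no prior distribution, and no randomized policy guarantees more.

Section 2 reviews earlier work, and Sections 3 and 4 set up the model. Section 5 develops the policies and Section 6 proves that they are optimal. Section 7 gives a numerical example and Section 8 concludes.

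## 2 Related studies

Ridesharing auctions usually control the deficit by relaxing another property. Kamar and Horvitz [2009] relax truthfulness. Zhao et al. [2014] give up efficiency through fixed or reserve prices. Iwase et al. [2021] obtain a truthful, IR and budget-balanced mechanism whose social cost is near-optimal on average. Li et al. [2020] introduce the model used here and retain efficiency by restricting the direction of misreports.

A second line of work asks when efficient trade can finance itself. On connected type spaces, efficient truthful policies are Groves schemes [Holmström, 1979], and the cheapest one gives each participant her contribution relative to her least favorable type [Krishna and Perry, 1998]. The closest recent study is Yenmez [2026], who derives the minimum outside budget for efficient trade in networks. His Corollary 2 shows that no budget is needed if at most one partner on each trade has private information. In a carpool both partners have private information. We observe, however, that single-sidedness lets a pair be split into two trades with one informed partner each. After this split, our efficient policy is the least-favorable-type scheme, and its budget argument is the one in that corollary. The reduction fails when arrival times are private, because each partner's report then changes the other's cost.

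A third line approximates the gains from trade. Deng et al. [2022] obtain a constant fraction in bilateral trade by letting a random side make the offer, and we borrow the idea of choosing a side at random. Bei et al. [2026] and Bergemann et al. [2026] prove tight one-half guarantees for single-dimensional and multidimensional markets. Those results use independent priors, Bayesian incentives and interim participation. Our one-half guarantee is specific to schedule costs, but it holds in dominant strategies at every profile. No such guarantee exists for ordinary bilateral trade [Blumrosen and Dobzinski, 2016; Hartline, 2026]. Our Lemma 3 adapts the argument in Hartline [2026, Section 6.2] to a continuum of departure times, several participants and subsidies.

To our knowledge, earlier work neither characterizes the schedule costs that permit all four properties nor determines the welfare lost when arrival times are private. These are the questions answered here.

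## 3 Problem setting

Let $I$ be the set of drivers, $J$ the set of riders, and $N=I\cup J$. If driver $i$ carries rider $j$, the driver bears an operating cost $\alpha\eta_{ij}$ and the rider obtains a trip value $\beta h_j$. Here $\eta_{ij}$ and $h_j$ are their travel times. The *gross surplus* of the pair is
$$c_{ij}=c_{ji}=\beta h_j-\alpha\eta_{ij}.$$
For a participant $k$ with partner $l$, let $T_{kl}$ be the time from the driver's departure to $k$'s arrival. These data are public and define a *market*. In a market with one pair, any positive gross surplus can be obtained by choosing $\beta$.

**Definition 1 (Schedule).** *The schedule of participant $k$ consists of a desired arrival time $\tau_k\in\mathbb R$ and a cost function $f_k\in\mathcal F$. If she rides with $l$ and the departure time is $\delta\in\mathbb R$, her displacement is $x=\delta+T_{kl}-\tau_k$ and her schedule cost is $f_k(x)$. An unmatched participant has no schedule cost.*

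**Assumption 1 (Cost family).** *The family $\mathcal F$ contains a nonzero function and is closed under multiplication by nonnegative scalars. Each nonzero member is continuous and single-dipped: it vanishes at $0$, is positive elsewhere, is nonincreasing on $(-\infty,0]$, and is nondecreasing on $[0,\infty)$.*

Cost functions are always private, and any member of $\mathcal F$ may be reported. Desired arrival times are either *public* or *private*, and a private one may be misreported as well. The model of Li et al. [2020] has $\mathcal F=\{b|x|:b\ge0\}$ and public arrival times. As in their Lemma 1, the origin of time does not constrain departures.

We describe prices by a *compensation* $z_k$. A matched driver is paid $\alpha\eta_{ij}+z_i$, a matched rider is charged $\beta h_j-z_j$, and an unmatched participant receives $z_k$.

**Assumption 2 (Behavior).** *Participants do not collude. Each maximizes her expected utility $u_k$, where utility is compensation less true schedule cost.*

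For linear costs this utility coincides with Eq. (7) of Li et al. [2020].

## 4 Carpool matching problem

An *outcome* is a matching together with a departure time for each pair. Its welfare is the total gross surplus less the total schedule cost. The CaMa problem is to maximize welfare, and $V\ge 0$ denotes the optimal value. The optimum is attained, because each pair can be restricted to the compact interval between its two on-time departure times.

A *policy* maps reports to a possibly random outcome and to compensations with finite means. At a truthful profile, let $W$ be its expected welfare. Its expected profit is
$$\Phi=W-\sum_{k\in N}u_k. \tag{1}$$

**Definition 2 (Desired properties).** *A policy is*

- ***IC** if truthful reporting maximizes each participant's expected utility, whatever the others report;*
- ***IR** if $u_k\ge0$ for every $k$ at every truthful profile;*
- ***$\sigma$-subsidized** if $\Phi\ge-\sigma V$ at every profile, and **WBB** if this holds with $\sigma=0$;*
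- ***$\rho$-efficient** if $W\ge\rho V$ at every profile, and **AE** if this holds with $\rho=1$.*

*The **optimal guarantee** is the largest $\rho\in[0,1]$ such that every market has an IC, IR, $\sigma$-subsidized and $\rho$-efficient policy.*

Our upper bounds need these properties only in expectation. Our policies are IC and IR for every realization of their randomness, and when $\sigma=0$ they never run a realized deficit.

The VCG policy [Vickrey, 1961; Clarke, 1971; Groves, 1973] provides a baseline. It selects an optimal outcome and gives $k$ the utility $V-V_{-k}$, where $V_{-k}$ is the optimal welfare without her. It is IC, IR and AE for every cost family, with public or private arrival times. Deleting $k$'s pair shows that $V-V_{-k}$ is at most the welfare of that pair, and $V-V_{-k}=0$ if she is unmatched. Utilities therefore total at most $2V$, so VCG is $1$-subsidized.

## 5 Anchored reward (AR) pricing

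### 5.1 Property of optimal departure time

**Definition 3 (Single-sided family).** *The family $\mathcal F$ is single-sided if, for all $f,g\in\mathcal F$ and $x,y\in\mathbb R$,*
$$f(x)+g(y)\ge\min\{f(x-y),\,g(y-x)\}. \tag{2}$$

Whatever the departure time, the displacement of $k$ exceeds that of her partner $l$ by the *gap*
$$D_{kl}=(T_{kl}-\tau_k)-(T_{lk}-\tau_l)=-D_{lk}.$$
If the departure is set so that $l$ is on time, we call $l$ the *anchor* and $k$ the *adjuster*. The welfare of the pair is then
$$w_{kl}=c_{kl}-f_k(D_{kl}).$$
A *plan* is a matching with one designated anchor in each pair. For $S\subseteq N$, let $V(S)$ be the largest welfare of a plan whose adjusters all belong to $S$. Computing $V(S)$ is a bipartite matching problem.

The following lemma extends Lemma 1 of Li et al. [2020].

**Lemma 1.** *If $\mathcal F$ is single-sided, then $V=V(N)\le V(I)+V(J)$. Moreover, $\mathcal F$ is single-sided whenever each of its members is concave on $(-\infty,0]$ and on $[0,\infty)$.*

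**Proof:** By (2), the welfare of pair $kl$ at any departure time is at most $\max\{w_{kl},w_{lk}\}$. Hence $V=V(N)$. Splitting an optimal plan according to whether the driver or the rider adjusts gives $V(N)\le V(I)+V(J)$.

For the last claim, consider $s\mapsto f(x+s)+g(y+s)$. This function is nonincreasing to the left of both $-x$ and $-y$, nondecreasing to the right of both, and concave between them. Its minimum is therefore attained at $-x$ or $-y$. Comparing with $s=0$ gives (2). □

Thus participants may hold separate private rates for early and late arrival. The family $\{b|x|^\gamma:b\ge0\}$, with $\gamma>0$, is single-sided exactly when $\gamma\le1$. For $\gamma>1$, (2) fails at $f=g\neq0$, $x=1$, $y=-1$.

### 5.2 The pricing policy

The SSR bonus compares the market with one in which the adjuster is absent. The AR bonus compares it with one in which she stays but may not be asked to adjust.

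> **Algorithm 1: Anchored reward policy AR($S$)**
>
> **Input:** reported schedules and a set $S\subseteq N$ chosen independently of them.
>
> 1. Select a plan attaining $V(S)$.
> 2. For each adjuster $k$ with anchor $l$, set $z_k=f_k(D_{kl})+V(S)-V(S\setminus\{k\})$.
> 3. Set $z_k=0$ for everyone else.

**Proposition 1.** *AR($S$) is IR and earns a nonnegative profit on every matched pair. It is IC if arrival times are public. If $S=I$ or $S=J$, it is also IC when arrival times are private.*

**Proof:** A truthful adjuster has utility $V(S)-V(S\setminus\{k\})\ge0$, and every other truthful participant has utility zero. This proves IR.

The profit on a pair with adjuster $k$ and anchor $l$ is $w_{kl}-V(S)+V(S\setminus\{k\})$. Deleting the pair leaves a plan with adjusters in $S\setminus\{k\}$ and welfare $V(S)-w_{kl}$. The profit is therefore nonnegative.

For IC, fix the reports of everyone except $k$.

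*Case 1: $k\notin S$.* Her compensation is always zero. Her true cost is nonnegative under any report and zero under the truthful one.

*Case 2: $k\in S$.* Let hats denote quantities computed from her report. If she is not an adjuster in the selected plan, her reported cost is zero and $\hat V(S)=\hat V(S\setminus\{k\})$. So in all cases her compensation is her reported cost plus $\hat V(S)-\hat V(S\setminus\{k\})$. Her utility is thus
$$\big(\text{welfare of the selected outcome, evaluated with her true schedule}\big)-\hat V(S\setminus\{k\}). \tag{3}$$

Her report affects neither $\hat V(S\setminus\{k\})$ nor the set of outcomes generated by plans with adjusters in $S$. With public arrival times this holds because neither depends on $f_k$. With $S=I$ or $S=J$ it holds because none of her possible partners is in $S$, so she is never an anchor. A truthful report makes the policy maximize the first term of (3) over this fixed set of outcomes, and hence maximizes her utility. □

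**Proposition 2.** *Let $\mathcal F$ be single-sided and arrival times public. Then AR($N$) is IC, IR, AE and WBB. At every profile, its profit is at least the expected profit of any IC, IR and AE policy.*

**Proof:** The four properties follow from Lemma 1 and Proposition 1. Under AR($N$), participant $k$ has utility $V-V(N\setminus\{k\})$. By (1), it suffices to show that any IC, IR and AE policy gives her at least this much. We use the standard envelope argument.

Fix the other schedules and a nonzero $\phi\in\mathcal F$. When $f_k=\lambda\phi$, let $u(\lambda)$ be her utility and $v(\lambda)$ the optimal welfare. For $\lambda>0$, write her expected schedule cost as $\lambda X(\lambda)$, which is finite by AE. For $0<\lambda<\lambda'$, IC places $u(\lambda)-u(\lambda')$ in the interval
$$\big[(\lambda'-\lambda)X(\lambda'),\ (\lambda'-\lambda)X(\lambda)\big].$$
AE places $v(\lambda)-v(\lambda')$ in the same interval.

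Sum over a uniform $n$-step partition of $[\lambda,\Lambda]$. The two total decreases differ by at most $(\Lambda-\lambda)(X(\lambda)-X(\Lambda))/n$, so they are equal. IR at $\Lambda$ now gives $u(\lambda)\ge v(\lambda)-v(\Lambda)$.

For large $\Lambda$, each possible partner $l$ has either $w_{kl}<0$ or $D_{kl}=0$, and in the latter case $w_{kl}=w_{lk}$. Hence $v(\Lambda)=V(N\setminus\{k\})$, which proves the bound for $\lambda>0$. It extends to $\lambda=0$ because $u(0)\ge u(\lambda)$ by IC and $v$ is continuous. □

Since $V(N\setminus\{k\})\ge V_{-k}$, the AR bonus never exceeds the SSR bonus $V-V_{-k}$. In the original model, AR($N$) therefore achieves the welfare of SSR and at least its profit at the same bids, without the overpricing assumption.

### 5.3 Private arrival times

When $\tau_k$ is private, participant $k$ can manipulate $V(N\setminus\{k\})$ by posing as a poor anchor. The remedy is to draw the adjusting side by lottery.

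**Proposition 3.** *Let $\mathcal F$ be single-sided, arrival times private, and $\sigma\in[0,1]$. Run VCG with probability $\sigma$, and run each of AR($I$) and AR($J$) with probability $(1-\sigma)/2$. This policy is IC, IR, $\sigma$-subsidized and $(1+\sigma)/2$-efficient.*

**Proof:** Each component is IC and IR, and the lottery does not depend on the reports. Only VCG can lose money, and it loses at most $V$. By Lemma 1,
$$W=\sigma V+\tfrac{1-\sigma}{2}\big(V(I)+V(J)\big)\ge\tfrac{1+\sigma}{2}V.\qquad\square$$

## 6 Limits of truthful pricing

### 6.1 Single-sided costs

Consider a market with one pair and gross surplus $1$. Call the participants 1 and 2, in either order. Fix a nonzero $\phi\in\mathcal F$, and let $(D,\lambda,\mu)$ denote a profile with $D_{12}=D$, $f_1=\lambda\phi$ and $f_2=\mu\phi$. By misreporting her arrival time, participant 1 changes the reported gap.

For a $\rho$-efficient policy, let $p$ be the probability of a match, and let $\pi$ be the infimum of $p$ over profiles with $V>0$. Since $W\le pV$, we have $\pi\ge\rho$. If the policy is deterministic and $\rho>0$, then $\pi=1$.

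The key step is that a participant can pretend to be too far from her partner's schedule for the partner to adjust. This secures her a share of the surplus even when the partner is in fact the more flexible of the two.

**Lemma 2.** *Let $\mathcal F$ be single-sided, and let the policy be IC, IR and $\rho$-efficient. Suppose that $0\le D\le D'$, that $\mu\phi(-D')>1$, and that participant 1 can report the gap $D'$. Then at the profile $(D,\lambda,\mu)$,*
$$u_1\ge\pi\,\big(1-\lambda\phi(D)\big).$$

**Proof:** See Appendix A. □

**Proposition 4.** *Let $\mathcal F$ be single-sided and arrival times private. In the market above, every IC, IR, $\sigma$-subsidized and $\rho$-efficient policy has $\rho\le(1+\sigma)/2$.*

**Proof:** Take $D=0$ and $\lambda=\mu>1/\phi(-1)$. Lemma 2 with $D'=1$ applies to each participant in turn, so $u_1+u_2\ge2\rho$. Since $V=1$, Eq. (1) gives $u_1+u_2\le1+\sigma$. □

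Without subsidy, much less private information produces the same loss.

**Proposition 5.** *Let $\mathcal F$ be single-sided. In the market above, let participant 2's arrival time be public. There are two arbitrarily close arrival times such that, if participant 1 may privately have either, every IC, IR, WBB and $\rho$-efficient policy has $\rho\le1/2$. If the policy is deterministic, then $\rho=0$.*

**Proof:** Take any $D'>0$. By continuity at $0$, choose $D\in(0,D')$ with $\phi(-D)<\phi(-D')$. The two arrival times are those giving the gaps $D$ and $D'$. It suffices to prove $\rho+\pi\le1$.

Index profiles with gap $D$ by $(s,t)\in[0,1)^2$, where
$$\lambda=\frac{1-s}{\phi(D)},\qquad \mu=\frac{1-t}{\phi(-D)}.$$
Then $w_{12}=s$, $w_{21}=t$ and $V=\max\{s,t\}$. For all sufficiently small $t$ we have $\mu\phi(-D')>1$, so Lemma 2 gives
$$u_1(s,t)\ge\pi s. \tag{4}$$

Write the expected schedule costs as $(1-s)X_1(s,t)$ and $(1-t)X_2(s,t)$. Applying (2) to $\phi/\phi(D)$ and $\phi/\phi(-D)$ gives $X_1+X_2\ge p$. Hence
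$$0\le W=p-(1-s)X_1-(1-t)X_2\le sX_1+tX_2. \tag{5}$$
IC gives
$$u_1(s',t)\ge u_1(s,t)+(s'-s)X_1(s,t), \tag{6}$$
$$u_2(s,t')\ge u_2(s,t)+(t'-t)X_2(s,t). \tag{7}$$

We first bound $u_1(0,t)$. By (7), $X_2(0,t)$ is nondecreasing in $t$, so it has a finite limit $L$ as $t\downarrow0$. By (7) and IR, $u_2(0,t)\ge(t-t_0)X_2(0,t_0)$ for $0<t_0<t$. Letting $t_0\downarrow0$ gives $u_2(0,t)\ge tL$. WBB and (5) then imply
$$u_1(0,t)\le t\,\big(X_2(0,t)-L\big)=o(t). \tag{8}$$

Now fix $\kappa\in(0,1)$ and consider the profile $(\kappa t,t)$ as $t\downarrow0$. Inequality (6) with $s'=0$, together with (4) and (8), gives
$$\kappa t\,X_1\ge u_1(\kappa t,t)-u_1(0,t)\ge\pi\kappa t-o(t).$$
Thus $X_1\ge\pi-o(1)$. Since $W\ge\rho t$, the last inequality in (5) gives $\kappa X_1+X_2\ge\rho$. Since $W\ge0$ and $\kappa t\le t$, we also have $(1-t)(X_1+X_2)\le1$. Therefore
$$\frac1{1-t}\ge X_1+X_2\ge\rho+(1-\kappa)\pi-o(1).$$
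Letting $t\downarrow0$ and then $\kappa\downarrow0$ yields $\rho+\pi\le1$. □

### 6.2 All other cost families

When partners should share the displacement, each can claim the surplus by exaggerating her cost. We state this in a form that also covers larger carpools.

Suppose the platform runs at most one ride $o$ from a nonempty set $O$. Participants $k=1,\dots,m$, with $m\ge2$, have private scalars $\lambda_k>0$ and costs $\lambda_k\psi_k(o)$, where $\psi_k\ge0$. The schedules of any other participants are fixed. Ride $o$ has welfare $G(o)-\sum_k\lambda_k\psi_k(o)$, where $G$ is bounded above. Let $H(\lambda)$ be the supremum of this welfare over $O$, so that $V=\max\{0,H\}$.

**Lemma 3.** *Suppose that, at some $\lambda^0\in(0,\infty)^m$, the function $H$ vanishes and is differentiable with all partial derivatives negative. Then every IC, IR, $\sigma$-subsidized and $\rho$-efficient policy has $(m-1)\rho\le\sigma$.*

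**Proof:** See Appendix B. □

**Proposition 6.** *If $\mathcal F$ is not single-sided, there is a market with one pair and public arrival times in which every IC, IR, $\sigma$-subsidized and $\rho$-efficient policy has $\rho\le\sigma$.*

**Proof:** Take $f,g,x,y$ violating (2), and choose arrival times with gap $D=x-y$. Both $f(D)$ and $g(-D)$ are positive. After rescaling $f$ and $g$ separately, we have $f(D)=g(-D)=1$ and $f(x)+g(y)<1$. Define
$$C(\lambda_1,\lambda_2)=\min_s\{\lambda_1f(s+D)+\lambda_2g(s)\}.$$
The function $C$ is concave on the positive quadrant and $C(1,1)<1$. Hence the set where $C<\min\{\lambda_1,\lambda_2\}$ is open and nonempty. A concave function is differentiable almost everywhere, so this set contains a point $\lambda^0$ of differentiability.

If $s^*$ is a minimizer at $\lambda^0$, the gradient there is $(f(s^*+D),g(s^*))$. The choices $s=0$ and $s=-D$ cost $\lambda_1^0$ and $\lambda_2^0$, so $s^*$ is neither of them. Both partial derivatives are therefore positive. Set the gross surplus to $C(\lambda^0)>0$, and apply Lemma 3 with $m=2$ and $H=C(\lambda^0)-C$. □

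These results combine into the classification announced in Table 1.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\sigma\in[0,1]$, the optimal guarantee of the CaMa problem is*

1. *$1$, if $\mathcal F$ is single-sided and arrival times are public;*
2. *$(1+\sigma)/2$, if $\mathcal F$ is single-sided and arrival times are private;*
3. *$\sigma$, if $\mathcal F$ is not single-sided, whether arrival times are public or private.*

*In particular, with public arrival times, IC, IR, AE and WBB are compatible in every market if and only if $\mathcal F$ is single-sided.*

**Proof:** Part 1 follows from Proposition 2, and Part 2 from Propositions 3 and 4. For Part 3, run VCG with probability $\sigma$ and otherwise match nobody. This attains $\sigma$. Proposition 6 gives the upper bound for public arrival times. It also applies to private ones, because a policy can be restricted to profiles with fixed arrival times. □

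### 6.3 Larger carpools and uncertain travel times

Li et al. [2020] name uncertain travel times and other ridesharing settings as topics for further study. The same tools give exact guarantees for two such models.

**Proposition 7.** *Let costs be $b|x|$ and arrival times public.*

1. *Suppose a car holds up to $K\ge3$ people, including the driver, and each admissible group has a public route and gross surplus. For every $\sigma\ge0$, the optimal guarantee is $\min\{1,\sigma/(K-2)\}$.*
2. *Suppose a car holds two people, and each matched participant's arrival is shifted after departure by a nonconstant, integrable random delay $\omega$ with a fixed public distribution. Evaluate costs in expectation, with unmatched participants still bearing none. For $\sigma\in[0,1]$, the optimal guarantee is $\sigma$.*

**Proof:** (1) A weighted sum of absolute displacements is minimized at a weighted median, so each group has an optimal departure time with one member as anchor. Define AR($N$) as before, with all other members as adjusters. The proofs of IC, IR and AE are unchanged. Each of a group's at most $K-1$ adjusters receives a bonus of at most the group's welfare, so $\Phi\ge-(K-2)V$. Run this policy with probability $\min\{1,\sigma/(K-2)\}$, and otherwise match nobody.

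For the upper bound, let one driver and $K-1$ riders have the same trip of unit duration. Put $c=K-1$, $\beta=2c$ and $\alpha=(2K-3)c$. The full car has gross surplus $c$, and every smaller group has gross surplus at most $-c$. Give the driver the fixed rate $b=K$, and let all riders wish to arrive one time unit after her. When the riders' rates $\lambda_k$ are near $1$, the best ride is the full car with the driver on time. Locally, then, $H(\lambda)=c-\sum_k\lambda_k$. Lemma 3 applies with $m=K-1$.

(2) VCG run with probability $\sigma$ attains $\sigma$. For the upper bound, note that $\psi(x)=\mathbb E|x+\omega|$ is continuous, everywhere positive, and tends to infinity with $|x|$. For a pair with gap zero, the least expected cost is $(\lambda_1+\lambda_2)\min\psi$, and $\min\psi>0$. Set the gross surplus to $2\min\psi$ and apply Lemma 3 at $\lambda^0=(1,1)$. □

## 7 Illustrative example

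We use the example in Section 7.1 of Li et al. [2020], with data taken from their Table 1. It has one driver and two riders. With rider 1 the operating cost is 9, the trip value is 18 and the absolute gap is 4. With rider 2 the corresponding values are 7, 12 and 1. The riders' rates are 1.5 and 3, and the driver's is 1.8.

**Table 2:** Outcomes under truthful reporting.

| Policy | Matched rider | Paid to driver | Charged to rider | Welfare | Profit |
|---|---|---|---|---|---|
| VCG | 2 | 12 | 11.8 | 3.2 | −0.2 |
| SSR | 2 | 12 | 12 | 3.2 | 0 |
| AR($N$) | 2 | 9 | 12 | 3.2 | 3 |
| AR($I$) | 2 | 12 | 12 | 3.2 | 0 |
| AR($J$) | 1 | 9 | 11 | 3 | 2 |

If the driver could not adjust, she could still anchor rider 1 and generate welfare 3. AR($N$) therefore gives her a bonus of 0.2, whereas SSR gives her 3.2. The even lottery between AR($I$) and AR($J$) has expected welfare 3.1, well above its worst-case guarantee.

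Now let the driver's true rate be 2.2. If she is truthful, she anchors rider 1 and has utility zero under both SSR and AR($N$). Reporting 1.8 gives her $12-7-2.2=2.8$ under SSR, so underreporting can capture most of the surplus in a small market. Under AR($N$) the same report gives her $9-7-2.2=-0.2$.

## 8 Conclusions

For pairwise carpools with public arrival times and single-sided costs, anchored rewards are truthful, individually rational, efficient and deficit-free. No other cost family satisfying Assumption 1 permits this in every market. With single-sided costs and private arrival times, the best deficit-free guarantee is one half, and a coin toss that selects the adjusting side attains it. Wherever the guarantee is below one, it rises linearly with the permitted subsidy.

The upper bounds concern the worst case and use markets with one driver. They leave room for better performance in thick markets or when priors are known. Collusion, exact budget balance and flexible driver and rider roles are not addressed here.

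## A Proof of Lemma 2

**Proof:** By IR, we may assume $1-\lambda\phi(D)>0$. The hypothesis $\mu\phi(-D')>1$ implies $D'>0$.

For $n\ge2$, let participant 1 report the gap $D'$ and the cost $\lambda_n\phi$, where $\lambda_n\phi(D')=1-1/n$. By Lemma 1 the reported profile has $V=1/n>0$, so its matching probability satisfies $p_n\ge\pi$. Pass to a subsequence along which $p_n\to\bar p\ge\pi$.

Let $\nu_n$ be the distribution of participant 2's displacement $y$ on the event of a match. It is a measure of total mass $p_n$. Expected welfare at the reported profile is nonnegative, so
$$\int\big[\lambda_n\phi(y+D')+\mu\phi(y)\big]\,d\nu_n\le p_n. \tag{9}$$
Put $\mu_0=1/\phi(-D')<\mu$. By (2), for every $y$,
$$\lambda_n\phi(y+D')+\mu_0\phi(y)\ge\min\{\lambda_n\phi(D'),\,\mu_0\phi(-D')\}=1-1/n.$$
Integrating and subtracting from (9) gives
$$\int\phi(y)\,d\nu_n\le\frac{1}{n(\mu-\mu_0)}\to0. \tag{10}$$

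Outside any neighborhood of $0$, the function $\phi$ is bounded away from zero. By (10), the $\nu_n$-mass of every such neighborhood therefore tends to $\bar p$. Consequently, for every continuous $F\ge0$,
$$\liminf_n\int F\,d\nu_n\ge\bar p\,F(0). \tag{11}$$
Apply (11) to $F(y)=\phi(y+D')$. Combining it with (9) and $\lambda_n\to1/\phi(D')$ gives
$$\int\phi(y+D')\,d\nu_n\to\bar p\,\phi(D'). \tag{12}$$

Next take $F(y)=\phi(y)+\phi(y+D')-\phi(y+D)$. This function is nonnegative, because $y+D$ lies between $y$ and $y+D'$ and $\phi$ is single-dipped. Eqs. (10)–(12) give
$$\limsup_n\int\phi(y+D)\,d\nu_n\le\bar p\,\phi(D). \tag{13}$$

By IR at the reported profile, participant 1's expected compensation is at least $\lambda_n\int\phi(y+D')\,d\nu_n$, which tends to $\bar p$ by (12). Her true expected cost under this report is $\lambda\int\phi(y+D)\,d\nu_n$. IC and (13) therefore give
$$u_1\ge\bar p\,\big(1-\lambda\phi(D)\big)\ge\pi\,\big(1-\lambda\phi(D)\big).\qquad\square$$

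## B Proof of Lemma 3

**Proof:** On the positive orthant, $H$ is finite, convex, continuous and nonincreasing in each coordinate. Let $-A_k<0$ be its partial derivatives at $\lambda^0$, and let $e_k$ be the unit vectors. Fix $\epsilon\in(0,1/3)$.

By differentiability, there is a small $\ell>0$ such that, at $\lambda=\lambda^0$ and for all $k$,
$$H(\lambda+\ell e_k)<-(1-\epsilon)A_k\ell,\qquad H(\lambda-\ell e_k)-H(\lambda)<(1+\epsilon)A_k\ell. \tag{14}$$
By continuity, (14) holds throughout a small box $B=\{\lambda:\|\lambda-\lambda^0\|_\infty\le d\}$, with all arguments in the positive orthant. Convexity and the second inequality in (14) imply
$$H(\lambda+qe_k)\ge H(\lambda)-(1+\epsilon)A_kq\qquad(\lambda\in B,\ q\ge0). \tag{15}$$

Since $H(\lambda^0+de_k)<0$, we can choose $r\in(0,d)$ with $H(\lambda^0-r\mathbf 1+de_k)<0$ for all $k$. Define
$$Q=\{\lambda\ge\lambda^0-r\mathbf 1:\ H(\lambda)>0\}.$$
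Monotonicity gives $Q\subseteq B$. Convexity gives $H(\lambda^0-r\mathbf 1)\ge r\sum_kA_k>0$, so $Q$ is nonempty.

Let $p(\lambda)$ be the probability that a ride takes place, and let $p^*=\inf_Qp$. On $Q$ we have $\rho H\le W\le pH$, so $p^*\ge\rho$. Let $X_k(\lambda)$ be the expectation of $\psi_k$, counted as zero when there is no ride. It is finite because $W\ge0$ and $G$ is bounded above.

Evaluate the lottery chosen at $\lambda\in Q$ using the costs at $\lambda+\ell e_k$. This gives
$$W(\lambda)-\ell X_k(\lambda)\le p(\lambda)\,H(\lambda+\ell e_k).$$
Since $W(\lambda)\ge0$, the first inequality in (14) yields
$$X_k(\lambda)\ge(1-\epsilon)A_kp^*\qquad(\lambda\in Q). \tag{16}$$

Take $\lambda\in Q$ and $0\le q<H(\lambda)/((1+\epsilon)A_k)$. By (15), $\lambda+qe_k\in Q$. Participant $k$ can report $\lambda_k+q$, so IC, IR and (16) give
$$u_k(\lambda)\ge u_k(\lambda+qe_k)+qX_k(\lambda+qe_k)\ge q(1-\epsilon)A_kp^*.$$
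Let $q$ approach its upper limit and sum over $k$. By (1), the subsidy bound and IR for any remaining participants,
$$m\,\frac{1-\epsilon}{1+\epsilon}\,p^*H(\lambda)\le\sum_{k=1}^m u_k(\lambda)\le W(\lambda)+\sigma H(\lambda)\le\big(p(\lambda)+\sigma\big)H(\lambda).$$
Dividing by $H(\lambda)$ and taking the infimum over $Q$ gives
$$\Big(m\,\frac{1-\epsilon}{1+\epsilon}-1\Big)p^*\le\sigma.$$
The coefficient is positive, so $p^*$ may be replaced by $\rho$. Letting $\epsilon\downarrow0$ gives $(m-1)\rho\le\sigma$. □
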